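# A Sharp Information Threshold for History-Conditional Coverage with State-Space Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-weighted conformal methods for time series condition on a window of recent residuals. We determine when coverage can be controlled conditionally on the entire residual history. The residuals are assumed to be conditionally independent observations, with Lipschitz densities, of a stationary hidden Markov chain whose maximal correlation at lag $k$ is at most $A\lambda^k$. The chain is unknown and its state space is arbitrary. The answer changes when the mutual information between a residual and the state crosses $2\log(1/\lambda)$. Below this value, an explicit kernel method with a logarithmic window has a coverage gap that vanishes uniformly. The rate is polynomial if the noise densities overlap and their Shannon capacity is also below this value. Above it, for large enough $A$, every interval method has a worst-case gap bounded away from zero, unless one fixed interval is exact for all the noise densities. For bounded signals in Gaussian noise, with a large enough amplitude bound, the critical signal-to-noise ratio is $\lambda^{-4}-1$.

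## 1 Introduction

Sequential conformal methods build a prediction interval from the past residuals of a point predictor (Xu and Xie, 2023). Serial dependence makes those residuals informative about the next one. Lee, Xu and Xie (2024) exploit this in KOWCPI, which runs kernel quantile regression on a window of $w$ residuals. Under strong mixing they obtain asymptotic coverage conditional on that window, with $w$ fixed, and they list the choice of window as a direction for further work.

A forecaster has seen more than $w$ residuals. The probability that the next interval covers is conditional on all of them. Under stochastic volatility, regime switching, or a persistent error in the point predictor, the residuals are typically not Markov of any order, so the two kinds of coverage differ. Mixing does not obviously close the gap. It says that the remote past is uninformative on its own, which leaves open whether it is informative in combination with the recent past.

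We study this question for residuals driven by a hidden Markov chain, with no restriction on the chain other than its rate of mixing. Two quantities compete. Each residual reveals $\mathsf I$ nats about the state. If correlations decay like $\lambda^k$, each transition erases
$$R=2\log(1/\lambda)$$
nats from a sharply concentrated belief about the state. Our contributions are as follows.

- **A window suffices below the threshold.** When $\mathsf I$ is bounded by a constant smaller than $R$, finite windows approximate the whole history, uniformly over hidden chains. If the noise densities overlap and their capacity is smaller than $R$, the error is exponentially small in $w$. This is a filter stability theorem whose constants do not involve the state space.
- **An explicit method attains the coverage.** For Lipschitz noise densities, a kernel method with $w\asymp\log n$ has history-conditional coverage gap $O((\log n)^{-1/4})$ in the first case and $O(n^{-c})$ in the second. It does not fit a hidden model.
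- **The threshold is sharp.** If $\mathsf I$ may exceed $R$ and the prefactor in the mixing bound is large enough, no interval method has a uniformly vanishing gap. This holds for every such noise family that does not admit one interval exact for all its members.

### 1.1 Literature

**Time-series conformal prediction.** Barber and Pananjady (2025) give sharp bounds on the marginal coverage of split conformal prediction under $\beta$-mixing. Conditional analyses usually fix a finite-dimensional covariate or assume that the observed series is Markov (Lee et al., 2024; Dai, Wu and Politis, 2026; Zhai, Cheng and Wu, 2026). We condition on the whole residual history and derive the decay of memory from the model.

**Prediction with short windows.** Sharan, Kakade, Liang and Valiant (2018) show that a window of length $(\log N)/\epsilon$ gives average Kullback–Leibler error $\epsilon$ for a hidden chain with $N$ states, and that this length is needed in general. Han, Jiang and Wu (2024) find optimal prediction rates in terms of $N$. These bounds are not uniform over state spaces. The preprint arXiv:2612.21956 treats continuous states. It also gives a rapidly mixing example, with a large observation alphabet, in which short windows fail.

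**Filter stability.** Classical exponential bounds assume two-sided bounds on the transition kernel (Atar and Zeitouni, 1997; Le Gland and Oudjane, 2004) or contraction in total variation (McDonald and Yüksel, 2020). Such conditions usually deteriorate with dimension. Van Handel (2009) proves stability without a rate for chains that are ergodic in total variation and have nondegenerate observations. Rebeschini and van Handel (2015) exhibit a phase transition in the noise level for a particular infinite-dimensional model. To our knowledge, the threshold for uniform stability at a given rate of correlation decay has not been identified before.

**Borrowed ideas.** Appendix A.1 uses the entropy accounting of Sharan et al. and the square-root test function behind the inequality of Avez (1976) between entropy and spectral radius. Appendix A.2 combines a weak and a strong norm, in the manner of Lasota and Yorke (1973) and Hairer and Mattingly (2011). The kernel uses the sparse tensor construction of Smolyak (1963). The lower bound adapts random tree codes and the decoding metric of Fano (1963).

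## 2 Problem Setup

We observe $(X_t,Y_t)$ sequentially and are given a point predictor $\hat f$. Its residuals are $\varepsilon_t=Y_t-\hat f(X_t)$. From $\varepsilon_{1:n}$ we form an interval $\widehat C_n$ and report $\hat f(X_{n+1})+\widehat C_n$. For a level $\alpha\in(0,1)$, the *history-conditional coverage gap* is
$$\Delta_n=\big|\mathbb P(\varepsilon_{n+1}\in\widehat C_n\mid\varepsilon_{1:n})-(1-\alpha)\big|.$$
For a randomized method we also condition on its random seed.

We take the residuals to lie in $[0,1]$. Real-valued residuals are first passed through a fixed increasing map, such as the logistic function. This preserves intervals, coverage and mutual information. Logarithms are natural unless a base is shown.

## 3 Method

### 3.1 A sparse kernel estimator

For $j\ge0$, let $H_j(x,x')=2^j$ if $x$ and $x'$ lie in the same dyadic interval of length $2^{-j}$, and let it be zero otherwise. Put $H_{-1}=0$. For $z,z'\in[0,1]^{w+1}$, define
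$$K_J(z,z')=\sum_{\substack{j_0,\dots,j_w\ge0\\ j_0+\dots+j_w\le J}}\ \prod_{i=0}^{w}(H_{j_i}-H_{j_i-1})(z_i,z_i').$$
This is a signed combination of box kernels in which the lags share a total resolution budget $J$. Sharing the budget lets the window grow logarithmically while the estimation error remains polynomially small. Dynamic programming evaluates $K_J$ in $O((w+1)(J+1)^2)$ operations.

### 3.2 Prediction intervals

**Algorithm 1.** Input: residuals $\varepsilon_{1:n}$, level $\alpha$, window $w$ and budget $J$.

1. Form the blocks $Z_i=\varepsilon_{i:i+w}$ for $1\le i\le n-2w$, and the test window $\tilde X=\varepsilon_{n-w+1:n}$.
2. Compute $\hat g(z)=(n-2w)^{-1}\sum_iK_J(z,Z_i)$.
3. Normalize $y\mapsto\max\{\hat g(\tilde X,y),0\}$ to a density $\hat g(\cdot\mid\tilde X)$. Use the uniform density if this function vanishes.
4. Return the shortest interval $\widehat C_n$ of mass $1-\alpha$ under $\hat g(\cdot\mid\tilde X)$, taking the leftmost in case of ties.

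*Window length and resolution.* Let $\Lambda$ be the Lipschitz bound in Assumption 4.2 and put $G=1+\Lambda$. We use
$$w_n=\Big\lfloor\frac{\log n}{16\log(2G)}\Big\rfloor,\qquad J_n=\lfloor\tfrac13\log_2n\rfloor.\tag{1}$$
No other knowledge of the model is needed.

## 4 Theory

### 4.1 Assumptions

**Assumption 4.1 (Mixing of the hidden state).** The process $(S_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space, with marginal law $\pi$. For some $A\ge1$ and $\lambda\in(0,1)$,
$$\rho(k):=\sup_{\phi,\psi\in L^2(\pi)}\operatorname{Corr}\big(\phi(S_0),\psi(S_k)\big)\le A\lambda^k,\qquad k\ge1.$$

A product of independent chains satisfying this bound satisfies the same bound. The state may therefore be infinite-dimensional.

**Assumption 4.2 (Smooth noise).** The set $\mathcal Q$ is a family of $\Lambda$-Lipschitz probability densities on $[0,1]$. Given the chain, the residuals are independent and $\varepsilon_t$ has density $q_{S_t}\in\mathcal Q$. The map $(s,y)\mapsto q_s(y)$ is measurable.

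Every $q\in\mathcal Q$ is bounded by $G$. Under these two assumptions the residuals are strongly mixing at a geometric rate. The next assumption is used only for the fast rates.

**Assumption 4.3 (Overlap).** $\kappa:=\int_0^1\inf_{q\in\mathcal Q}q(y)\,dy>0$.

For a finitely supported probability $\nu$ on $\mathcal Q$, write
$$\bar q_\nu=\sum_q\nu(q)\,q,\qquad \mathsf I(\nu)=\sum_q\nu(q)\,\mathrm{KL}(q\|\bar q_\nu),\qquad \mathsf C=\sup_\nu\mathsf I(\nu).$$
Thus $\mathsf C$ is the Shannon capacity of $\mathcal Q$. Let $\mathcal M(A,\lambda,\iota)$ be the class of processes satisfying Assumptions 4.1 and 4.2 with $I(S_0;\varepsilon_0)\le\iota$. For $\iota=\mathsf C$, the last condition holds automatically.

In the upper bounds, $B$ and $c$ denote positive constants that depend only on $(\mathcal Q,A,\lambda,\iota)$. Recall that $R=2\log(1/\lambda)$.

### 4.2 When a window suffices

Let $g_w$ be the conditional density of $\varepsilon_{n+1}$ given the preceding $w$ residuals, and let $g_\infty$ be its density given the infinite past. Define
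$$\omega(w)=\mathbb E\|g_\infty-g_w\|_1.$$
Also let $\Pi_w$ be the conditional law of $S_n$ given $\varepsilon_{n-w+1:n}$.

**Theorem 4.4 (Uniform forgetting).** Consider a process in $\mathcal M(A,\lambda,\iota)$.

(i) If $\iota<R$, then $\omega(w)\le Bw^{-1/4}$ for all $w\ge1$.

(ii) If $\mathsf C<R$ and Assumption 4.3 holds, then for all $w\ge0$,
$$\omega(w)\le\sup_{m\ge w}\mathbb E\|\Pi_m-\Pi_w\|_1\le Be^{-cw}.$$

The difficulty in (ii) is that Bayes' rule can increase the distance between two filters. The proof associates a planar convex set with a pair of filters. By the Brunn–Minkowski inequality, the average square root of its area can be bounded using linear operators alone.

### 4.3 Conditional coverage

**Proposition 4.5 (Estimation error).** Under Assumptions 4.1 and 4.2, Algorithm 1 with the choices (1) satisfies
$$\mathbb E\|\hat g(\cdot\mid\tilde X)-g_{w_n}\|_1\le Bn^{-1/16}.$$

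Put $\delta_n=\frac12\|\hat g(\cdot\mid\tilde X)-g_\infty\|_1$. The coverage of $\widehat C_n$ given the infinite past is within $\delta_n$ of $1-\alpha$. Jensen's inequality and the triangle inequality give
$$\mathbb E\Delta_n\le\mathbb E\delta_n\le\omega(w_n)+Bn^{-1/16}.\tag{2}$$
Combining (2) with Theorem 4.4 proves the following result.

**Theorem 4.6 (History-conditional coverage).** Uniformly over $\mathcal M(A,\lambda,\iota)$ and for $n\ge2$, Algorithm 1 with the choices (1) satisfies
$$\mathbb E\Delta_n\le\mathbb E\delta_n\le\begin{cases}B(\log n)^{-1/4}&\text{if }\iota<R,\\ Bn^{-c}&\text{if }\mathsf C<R\text{ and Assumption 4.3 holds.}\end{cases}$$

The same quantity controls width. Any interval with $g_\infty$-mass at least $1-\alpha+\delta_n$ has estimated mass at least $1-\alpha$, so it is at least as long as $\widehat C_n$.

### 4.4 Impossibility above the threshold

Write $q(C)=\int_Cq$. Call a family of densities *separated* if no interval $C$ has $q(C)=1-\alpha$ for every member $q$. If $\mathcal Q$ is not separated, a fixed interval has zero gap, so this condition is necessary for any lower bound.

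**Theorem 4.7 (Impossibility).** Let $\nu$ be a finitely supported probability on $\mathcal Q$ with separated support and $\mathsf I(\nu)>R$. There are $A_0<\infty$ and $c_*>0$, depending only on $(\nu,\lambda,\alpha)$, with the following property. For every $\epsilon>0$, all sufficiently large $n$, and every possibly randomized interval method, some process satisfying Assumptions 4.1 and 4.2 with $A=A_0$ has
$$\mathbb E\Delta_n\ge c_*.$$
Its hidden state space is finite. The law of $q_{S_0}$ is carried by the support of $\nu$ and is within $\epsilon$ of $\nu$ in total variation.

The process may depend on $n$. The proof averages over a family of processes under whose mixture $\varepsilon_{1:n+1}$ is within $o(1)$ of an i.i.d. sample in total variation. Hence no diagnostic, including rolling coverage, can reliably detect the failure.

**Corollary 4.8 (Sharp threshold).** Suppose that $\mathcal Q$ is separated and $0<\iota\le\mathsf C$. Let
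$$\mathfrak M_n=\inf_{\widehat C_n}\ \sup_{\mathcal M(A,\lambda,\iota)}\mathbb E\Delta_n,\qquad \Omega(w)=\sup_{\mathcal M(A,\lambda,\iota)}\omega(w).$$

- If $\iota<2\log(1/\lambda)$, then $\mathfrak M_n\to0$ and $\Omega(w)\to0$ for every $A$.
- If $\iota>2\log(1/\lambda)$, then $\liminf_n\mathfrak M_n>0$ and $\liminf_w\Omega(w)>0$ for all sufficiently large $A$.

Windows thus stop working at the same threshold as all other methods. Taking $\iota=\mathsf C$ shows that, for separated families, $R$ cannot be replaced by a larger constant in Theorem 4.4(ii).

## 5 Examples

After the logistic map, Gaussian densities with bounded means and with variances in a compact subset of $(0,\infty)$ satisfy Assumptions 4.2 and 4.3. The Lipschitz bound holds because Gaussian tails decay faster than any exponential.

*Persistent predictor error.* Let $\varepsilon_t=m(S_t)+\zeta_t$, where the $\zeta_t$ are i.i.d. standard normal and independent of the chain. Consider all such processes satisfying Assumption 4.1, $|m|\le a$ and $\operatorname{Var}m(S_0)\le s$. The Gaussian channel bounds give $I(S_0;\varepsilon_0)\le\frac12\log(1+s)$ and $\mathsf C\le\frac12\log(1+a^2)$. There are three consequences.

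- If $s<\lambda^{-4}-1$, the minimax gap tends to zero for every $a$ and $A$.
- If $a^2<\lambda^{-4}-1$, it does so at a polynomial rate.
- If $s>\lambda^{-4}-1$, it stays bounded away from zero once $a$ and $A$ are large enough.

For the last claim, take a Gaussian signal with variance strictly between $\lambda^{-4}-1$ and $s$, and replace it by its conditional mean on a fine finite partition. The variance does not increase. The information remains above $R$ by lower semicontinuity. The support is separated, because the coverage of an interval, as a function of the Gaussian mean, equals $1-\alpha$ at no more than two points. Theorem 4.7 now applies.

*Two volatility regimes.* Let $\varepsilon_t=\sigma(S_t)\zeta_t$, where $\sigma$ takes two fixed positive values. Then $\mathsf C\le\log2$. The polynomial rate holds whenever $\lambda<1/\sqrt2$, however complicated the chain that selects the regime.

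## 6 Conclusion

For state-space residuals with smooth noise, uniform history-conditional coverage is governed by a comparison between the information in one residual and twice the exponential rate of correlation decay. Below the threshold a kernel method on a logarithmic window succeeds. Above it, under the conditions of Corollary 4.8, no interval method does.

Several questions remain. We do not settle the case $\iota=R$, and the rates in Theorem 4.6 are not claimed to be optimal. In particular, we do not know whether a polynomial rate holds when $\iota<R\le\mathsf C$. The lower bound uses nonreversible chains and a large prefactor $A$, so reversible chains may have a higher threshold.

## References

- Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33.
- Avez, A. (1976). Croissance des groupes de type fini et fonctions harmoniques. In *Théorie Ergodique*, Lecture Notes in Math. 532.
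- Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.
- Dai, D., Wu, K. and Politis, D. N. (2026). Distributional conformal prediction for Markov processes. arXiv:2605.24848.
- Fano, R. M. (1963). A heuristic discussion of probabilistic decoding. *IEEE Trans. Inform. Theory* 9.
- Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.
- Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
- Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
- Kemperman, J. H. B. (1974). On the Shannon capacity of an arbitrary channel. *Indag. Math.* 77.
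- Lasota, A. and Yorke, J. A. (1973). On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.* 186.
- Lee, J., Xu, C. and Xie, Y. (2024). Kernel-based optimally weighted conformal time-series prediction. arXiv:2405.16828.
- Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14.
- McDonald, C. and Yüksel, S. (2020). Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.* 25.
- Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20.
- Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.
- Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *STOC*. arXiv:1612.02526.
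- *Short-context prediction in continuous-state dynamical systems* (2026). arXiv:2612.21956.
- Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.
- van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37.
- Xu, C. and Xie, Y. (2023). Sequential predictive conformal inference for time series. *ICML*.
- Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

## A Proofs

Norms of functions of the state are taken with respect to $\pi$. Let $Pu(s)=\mathbb E[u(S_0)\mid S_1=s]$. This operator moves densities forward by one step. It is a positive contraction on every $L^p(\pi)$, and $P^k$ has norm $\rho(k)$ on the mean-zero subspace of $L^2(\pi)$.

For each $y$, the sequence $g_m(y)$ is a bounded martingale in $m$. Hence $\mathbb E\|g_m-g_\infty\|_1\to0$.

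### A.1 Proof of Theorem 4.4(i)

Let $f_t$ be the density of $S_t$ given $\varepsilon_{1:t}$ with respect to $\pi$, and put $i_t=\log f_t(S_t)$. Then $i_0=0$, and $I_t:=\mathbb Ei_t=I(S_t;\varepsilon_{1:t})$ is nondecreasing by stationarity. We first prove that $I_w\le B\sqrt w$. Fix $t$ and $k$, and write $i'=\log P^kf_t(S_{t+k})$.

*Transitions.* Let $\phi=(P^kf_t)^{1/2}\mathbf 1\{P^kf_t>e^{kR}\}$. Both $\sqrt{f_t}$ and $\phi$ have $L^2$ norm at most one, and $\int\phi\,d\pi\le e^{-kR/2}=\lambda^k$. Therefore
$$\mathbb E\big[e^{(i'-i_t)/2}\mathbf 1\{i'>kR\}\mid\varepsilon_{1:t}\big]\le\int\phi\,P^k\sqrt{f_t}\,d\pi\le(A+1)\lambda^k.$$
Since $x_+\le2e^{x/2}$,
$$\mathbb E\big[(i'-i_t+kR)_+\mathbf 1\{i'>kR\}\big]\le2(A+1).\tag{A.1}$$

*Observations.* Put $Y=\varepsilon_{t+1:t+k}$. Let $\bar q$ be the marginal density of one residual, and write $g(Y\mid\cdot)$ for conditional densities of $Y$. By Bayes' rule,
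$$i_{t+k}-i'=\sum_{j=t+1}^{t+k}\log\frac{q_{S_j}(\varepsilon_j)}{\bar q(\varepsilon_j)}+\log\frac{g(Y\mid S_{t+k},\varepsilon_{1:t})}{\prod_jq_{S_j}(\varepsilon_j)}+\log\frac{\prod_j\bar q(\varepsilon_j)}{g(Y\mid\varepsilon_{1:t})}.$$
Each of the last two ratios has expectation at most one, and so does the positive part of its logarithm.

The sum has mean at most $k\iota$. Its terms have bounded second moments, because $q_s,\bar q\le G$ on $[0,1]$. Their correlations at lag $j$ are at most $\rho(j)$, so the sum has variance at most $Bk$. The inequality $(x-b)_+\le x^2/(4b)$, with $b=k(R-\iota)$, now gives
$$\mathbb E(i_{t+k}-i'-kR)_+\le B.\tag{A.2}$$

*Combining the two.* Pointwise,
$$(i_{t+k}-2kR)_+\le(i_t-2kR)_++(i'-i_t+kR)_+\mathbf 1\{i'>kR\}+(i_{t+k}-i'-kR)_+.$$
By (A.1), (A.2) and induction, $I_{jk}\le2kR+Bj$. Taking $j=k=\lceil\sqrt w\rceil$ yields $I_w\le B\sqrt w$.

Let $h_j\in[-\log G,0]$ be the differential entropy of a residual given the preceding $j$ residuals. This sequence is nonincreasing. For $m\ge w$, data processing and the chain rule give
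$$I_w\ge I(\varepsilon_{1:w};\varepsilon_{w+1:w+m})=\sum_{j=0}^{w-1}(h_j-h_{m+j})\ge w(h_w-h_m)=w\,\mathbb E\,\mathrm{KL}(g_m\|g_w).$$
Apply Pinsker's inequality and let $m\to\infty$ to obtain $\omega(w)\le\sqrt{2I_w/w}\le Bw^{-1/4}$. ∎

### A.2 Proof of Theorem 4.4(ii)

Fix $\mathsf C'\in(\mathsf C,R)$.

**Lemma A.1.** There are $p\in(1,2)$ and a positive probability density $r$ such that $\int q^pr^{1-p}\le e^{(p-1)\mathsf C'}$ for all $q\in\mathcal Q$.

*Proof.* A family of finite capacity $\mathsf C$ admits a probability measure $r_0$ with $\sup_q\mathrm{KL}(q\|r_0)\le\mathsf C$ (Kemperman, 1974). Passing to its normalized absolutely continuous part, we may take $r_0$ to be a density.

Put $r=(1-\epsilon)r_0+\epsilon$, with $\epsilon>0$ so small that $\mathsf C-\log(1-\epsilon)<\mathsf C'$. The ratio $\xi=q/r$ is at most $G/\epsilon$. Taylor's formula gives
$$\int q\,\xi^{p-1}\le1+(p-1)\mathrm{KL}(q\|r)+(p-1)^2\int r\,\xi\max(1,\xi)\log^2\xi.$$
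Here $\mathrm{KL}(q\|r)\le\mathsf C-\log(1-\epsilon)$, and the last integral is bounded uniformly in $q$. Take $p$ close to one. ∎

Put $\vartheta=1-1/p$. For $y\in[0,1]^k$, define the unnormalized filter and its averaged norms by
$$T_yu(s)=\mathbb E\Big[u(S_0)\prod_{t=1}^kq_{S_t}(y_t)\Bigm|S_k=s\Big],\qquad N_j^k(u)=\int\|T_yu\|_j\,dy,\quad j\in\{1,p\}.$$
Then $T_{(y,y')}=T_{y'}T_y$ and $N_1^k(u)\le\|u\|_1$.

**Lemma A.2 (Drift).** There are $k_0$ and $B_0\ge1$, depending only on $(\mathcal Q,A,\lambda)$, such that for every positive multiple $k$ of $k_0$ and every $u\in L^p$,
$$N_p^k(u)\le\tfrac12\|u\|_p+B_0\|u\|_1.$$

*Proof.* By the conditional Hölder inequality,
$$|T_yu(s)|^p\le\big(P^k|u|(s)\big)^{p-1}\,\mathbb E\Big[|u(S_0)|\prod_tq_{S_t}(y_t)^p\Bigm|S_k=s\Big].$$
Multiply by $\prod_tr(y_t)^{1-p}$ and integrate over $y$ and $s$. Lemma A.1 and Jensen's inequality for the density $\prod_tr(y_t)$ give
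$$N_p^k(u)\le\Big(\int\|T_yu\|_p^p\prod_tr(y_t)^{1-p}\,dy\Big)^{1/p}\le e^{k\vartheta\mathsf C'}\big\|P^k|u|\big\|_p.\tag{A.3}$$

Next let $v\ge0$ with $\|v\|_1=1$, and put $M=(A\lambda^k)^{-1}$. The sets $E=\{v>M\}$ and $F=\{P^k(v\mathbf 1_E)>M\}$ have measure at most $1/M$. Decompose
$$P^kv=P^k(v\mathbf 1_{E^c})+\mathbf 1_{F^c}P^k(v\mathbf 1_E)+\mathbf 1_FP^k(v\mathbf 1_E).$$
The first two terms are bounded by $M$ and have integral at most one, so each has $L^p$ norm at most $M^\vartheta$.

The operator $\mathbf 1_FP^k\mathbf 1_E$ has norm at most one on $L^1$. On $L^2$ its norm is at most $\rho(k)+\sqrt{\pi(E)\pi(F)}\le2A\lambda^k$. By Riesz–Thorin interpolation, its norm on $L^p$ is at most $(2A\lambda^k)^{2\vartheta}$. With (A.3), this gives
$$N_p^k(u)\le\big(4A^2e^{-k(R-\mathsf C')}\big)^\vartheta\|u\|_p+2\big(Me^{k\mathsf C'}\big)^\vartheta\|u\|_1.$$
Choose $k=k_0$ so that the first coefficient is at most $1/2$, and call the second coefficient $B_0/2$. Iterating and using $N_1^k(u)\le\|u\|_1$ yields $N_p^{jk_0}(u)\le2^{-j}\|u\|_p+B_0\|u\|_1$. ∎

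**Lemma A.3 (Cancellation).** There is a positive multiple $k$ of $k_0$, depending only on $(\mathcal Q,A,\lambda)$, such that every $u$ with $\int u\,d\pi=0$ and $\|u\|_p\le32B_0\|u\|_1$ satisfies
$$N_1^k(u)\le(1-\kappa^k/2)\|u\|_1.$$

*Proof.* The operator $u\mapsto P^ku-\int u\,d\pi$ has norm at most $2$ on $L^1$ and at most $A\lambda^k$ on $L^2$. By interpolation, for $u$ as in the statement and $k$ large enough,
$$\|P^ku\|_1\le2(A\lambda^k)^{2\vartheta}\|u\|_p\le\tfrac12\|u\|_1.$$
Write $\prod_tq_{S_t}(y_t)$ as $\prod_t\inf_qq(y_t)$ plus a nonnegative remainder. The remainder integrates over $y$ to $1-\kappa^k$. Hence $N_1^k(u)\le\kappa^k\|P^ku\|_1+(1-\kappa^k)\|u\|_1$. ∎

Fix this $k$, and put $\gamma=\kappa^{2k}/64$ and $\eta=\gamma/B_0$. For a pair $\mathbf f=(f_1,f_2)$ in $L^p$ and $j\in\{1,p\}$, let $\mathcal Z_j(\mathbf f)\subset\mathbb R^2$ be the symmetric compact convex set with support function
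$$x\mapsto\|x_1f_1+x_2f_2\|_j.$$
Writing $|\cdot|$ for area, define
$$\Phi(\mathbf f)=\big|\mathcal Z_1(\mathbf f)+\eta\mathcal Z_p(\mathbf f)\big|^{1/2}.$$

We use two facts about planar convex sets (Schneider, 2014). First, $|K+K'|=|K|+2V(K,K')+|K'|$, where the mixed area $V$ is monotone and Minkowski-linear in each argument. Second, $K\mapsto|K|^{1/2}$ is concave under Minkowski combinations, which is the Brunn–Minkowski inequality.

**Lemma A.4 (Area contraction).** $\int_{[0,1]^k}\Phi(T_yf_1,T_yf_2)\,dy\le(1-\gamma)^{1/2}\Phi(\mathbf f)$.

*Proof.* Both sides vanish if $f_1$ and $f_2$ are linearly dependent, so assume they are not. Let $\mathcal Z_j'$ have support function $x\mapsto N_j^k(x_1f_1+x_2f_2)$. It is the Minkowski average over $y$ of the sets $\mathcal Z_j(T_yf_1,T_yf_2)$, which depend continuously on $y$. The Brunn–Minkowski inequality, applied to Riemann sums, bounds the left side by $|\mathcal Z_1'+\eta\mathcal Z_p'|^{1/2}$.

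We have $\mathcal Z_1'\subset\mathcal Z_1$, and Lemma A.2 gives $\mathcal Z_p'\subset\frac12\mathcal Z_p+B_0\mathcal Z_1$. Put
$$a=|\mathcal Z_1|,\qquad a'=|\mathcal Z_1'|,\qquad b=V(\mathcal Z_1,\mathcal Z_p),\qquad d=|\mathcal Z_p|,$$
so that $\Phi(\mathbf f)^2=a+2\eta b+\eta^2d$. Since $\eta B_0=\gamma\le1/4$,
$$\begin{aligned}|\mathcal Z_1'+\eta\mathcal Z_p'|&\le a'+2\eta(\tfrac12b+B_0a)+\eta^2(\tfrac14d+B_0b+B_0^2a)\\&\le a'+3\gamma a+\tfrac54\eta b+\tfrac14\eta^2d.\end{aligned}\tag{A.4}$$

*Case 1: $b\ge16B_0a$.* Here $4\gamma a\le\eta b/4$ and $a'\le a$. So (A.4) is at most
$$(1-\gamma)a+\tfrac32\eta b+\tfrac14\eta^2d\le(1-\gamma)\Phi(\mathbf f)^2.$$

*Case 2: $b<16B_0a$.* We claim that $\mathcal Z_p\subset32B_0\mathcal Z_1$. Otherwise $\mathcal Z_p$ contains the segment $32B_0[-z,z]$ for some boundary point $z$ of $\mathcal Z_1$. Let $W$ be the width of $\mathcal Z_1$ perpendicular to $z$, so that $V(\mathcal Z_1,[-z,z])=\|z\|W$. Among parallel chords of a symmetric convex set the central one is longest, so $a\le2\|z\|W$. This gives $b\ge16B_0a$, a contradiction.

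Thus $\|u\|_p\le32B_0\|u\|_1$ throughout the span of $f_1$ and $f_2$. This span contains a nonzero $u=x_1f_1+x_2f_2$ with mean zero. By Lemma A.3, $\mathcal Z_1'$ misses the cap
$$\{z\in\mathcal Z_1:\langle z,x\rangle>(1-\kappa^k/2)\|u\|_1\}.$$
Up to a null set, the cap contains the copy of $\mathcal Z_1$ shrunk by the factor $\kappa^k/4$ towards a maximizer of $\langle\cdot,x\rangle$. Hence $a'\le(1-\kappa^{2k}/16)a=(1-4\gamma)a$. Again (A.4) is at most $(1-\gamma)\Phi(\mathbf f)^2$. ∎

*Proof of Theorem 4.4(ii).* Let $f\in L^p$ be a probability density and let $w=jk$. For $y\in[0,1]^w$, put
$$L_f(y)=\|T_yf\|_1,\qquad L_1(y)=\|T_y1\|_1,\qquad \delta(y)=\Big\|\frac{T_yf}{L_f(y)}-\frac{T_y1}{L_1(y)}\Big\|_1,$$
with $\delta=0$ where $L_f=0$. The functions $L_f$ and $L_1$ are the densities of $\varepsilon_{1:w}$ when $S_0$ has density $f$ and $1$, respectively. The quantity $\delta$ is the distance between the corresponding filters.

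For probability densities $f_1,f_2$, we have
$$\mathcal Z_1(f_1,f_2)=\Big\{\Big(\int\phi f_1\,d\pi,\int\phi f_2\,d\pi\Big):|\phi|\le1\Big\}.$$
The choices $\phi=\pm1$ and $\phi=\pm\operatorname{sign}(f_1-f_2)$ span a parallelogram of area $2\|f_1-f_2\|_1$. Rescaling the axes gives $\Phi(T_yf,T_y1)^2\ge L_fL_1\delta$.

Both $\mathcal Z_1(f,1)$ and $\mathcal Z_p(f,1)$ lie in $[-\|f\|_p,\|f\|_p]\times[-1,1]$, so $\Phi(f,1)\le4\|f\|_p^{1/2}$. Put $\xi=\delta L_f/L_1$, and let $\mathbb E_1$ denote integration against $L_1$. Applying Lemma A.4 $j$ times gives
$$\mathbb E_1\xi^{1/2}\le4(1-\gamma)^{j/2}\|f\|_p^{1/2}.$$
Moreover, $L_f/L_1$ is the stationary conditional expectation of $f(S_0)$ given $\varepsilon_{1:w}$, so $\mathbb E_1\xi^p\le2^p\|f\|_p^p$. Let $\theta=(p-1)/(p-\frac12)$, for which $\theta/2+(1-\theta)p=1$. Hölder's inequality yields
$$\int\delta L_f\,dy=\mathbb E_1\xi\le4(1-\gamma)^{j\theta/2}\|f\|_p.\tag{A.5}$$

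Now take $f$ to be the density of $S_0$ given $\varepsilon_{-m+1:0}$, where $m$ is a positive multiple of $k_0$. Lemma A.2 gives $\mathbb E\|f\|_p=N_p^m(1)\le1+B_0$. Averaging (A.5),
$$\mathbb E\|\Pi_{m+jk}-\Pi_{jk}\|_1\le4(1+B_0)(1-\gamma)^{j\theta/2}.$$
The laws $\Pi_m$ form a martingale in $m$, so by Jensen's inequality this bound holds for every $m\ge0$. For general $w$, compare both filters with $\Pi_{k\lfloor w/k\rfloor}$. Finally, $g_m$ is the image of $\Pi_m$ under a fixed Markov kernel, so $\|g_m-g_w\|_1\le\|\Pi_m-\Pi_w\|_1$. Let $m\to\infty$. ∎

### A.3 Proof of Proposition 4.5

Write $w=w_n$ and $J=J_n$, and note that $n-2w\ge n/2$. A block has density
$$g(z)=\mathbb E\prod_{i=0}^wq_{S_i}(z_i)\le G^{w+1}.$$

The kernel $H_j-H_{j-1}$ defines the orthogonal projection $D_j$ onto the $j$th Haar level. That level has dimension at most $2^j$, and $\|D_jq\|_2\le G2^{-j}$ for $q\in\mathcal Q$. The kernel $K_J$ projects onto the tensor products of levels with $|\mathbf j|:=j_0+\dots+j_w\le J$. We use the bound $\sum_{\mathbf j}2^{-|\mathbf j|/2}\le4^{w+1}$.

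*Bias.* For a product of members of $\mathcal Q$, the squared projection error is at most
$$G^{2(w+1)}\sum_{|\mathbf j|>J}4^{-|\mathbf j|}\le(4G^2)^{w+1}2^{-3(J+1)/2}\le(4G^2)^{w+1}n^{-1/2}.$$
By convexity, the same bound holds for the mixture $g$.

*Variance.* The range of the projection has dimension at most
$$\sum_{|\mathbf j|\le J}2^{|\mathbf j|}\le4^{w+1}2^{3J/2}\le4^{w+1}n^{1/2}.$$
Each orthonormal basis function has second moment at most $G^{w+1}$ under $g$. Functions of $Z_i$ and $Z_{i+t}$ have correlation at most $\rho(t-w)$ when $t>w$. Each empirical coefficient therefore has variance at most $B(w+1)G^{w+1}/n$. Adding bias and variance gives
$$e_n:=\mathbb E\|\hat g-g\|_1\le B(3G)^{w+1}n^{-1/4}.$$

*The test window.* Let $g(x)$ denote the density of $\tilde X$. Taking positive parts and normalizing gives
$$\|\hat g(\cdot\mid x)-g(\cdot\mid x)\|_1\le\frac2{g(x)}\int|\hat g(x,y)-g(x,y)|\,dy.$$
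For $\tau>0$ we have $\mathbb P(g(\tilde X)\le\tau)\le\tau$. The function $\hat g$ depends only on $\varepsilon_{1:n-w}$, and given those residuals, $\tilde X$ has density at most $G^w$. The expected error is therefore at most $2\tau+2G^we_n/\tau$. Optimizing over $\tau$ gives $B(2G)^{w+1}n^{-1/8}$, which is $O(n^{-1/16})$ by (1). ∎

### A.4 Proof of Theorem 4.7

The hidden chain will move on a large expander whose vertices carry random noise densities. A forecaster who knows these labels can track the chain. Without them, the residuals look independent.

Write $\bar q=\bar q_\nu$. Since the support of $\nu$ is separated, compactness in the endpoints of $C$ gives
$$c_0:=\min_{C}\big\{\operatorname{Var}_{q\sim\nu}q(C)+|\bar q(C)-(1-\alpha)|\big\}>0.$$

**Step 1: a low-entropy sequence of moves.** For an integer $L\ge2$, put $d=\lceil5\lambda^{-2L}\rceil$, $D=2d$ and $\mathcal U=\{0,\pm1,\dots,\pm d\}$. Let $m$ be a positive multiple of $L$.

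Define a stationary chain $(a_t)$ on $\{0,\dots,m\}$ as follows. With probability $\beta$, independently at each time, set $a_t=0$. Otherwise set $a_t=\min(a_{t-1}+1,m)$. Then $a_t$ is a function of the last $m$ coin tosses. If $L$ divides $a_t$, draw $U_t$ uniformly from $\mathcal U\setminus\{0\}$. Otherwise put $U_t=0$.

Every $L$ consecutive times include a nonzero move, and
$$\mathbb P(U_t\ne0)\le\frac\beta{1-(1-\beta)^L}+(1-\beta)^m.$$
The right side is arbitrarily close to $1/L$ when $\beta$ is small and then $m$ is large.

Define a probability $\mu$ on $\mathcal U$ by $\mu(0)=1-1/L$ and $\mu(u)=1/(LD)$ for $u\ne0$. Then
$$-\mathbb E\log\mu(U_t)\le\mathbb P(U_t\ne0)\log(LD)+2/L.$$
Since $L^{-1}\log(LD)\to R$, we can fix $L$, then $\beta$, then $m$ so that
$$2\eta:=\mathsf I(\nu)+\mathbb E\log\mu(U_t)>0.\tag{A.6}$$
These parameters do not depend on $n$.

**Step 2: the hidden chain.** Put $N=\lceil e^{\sqrt n}\rceil$, and let $\sigma_0,\dots,\sigma_d$ be independent uniform permutations of $\{1,\dots,N\}$. Define
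$$\gamma_0=\sigma_0,\qquad\gamma_{\pm i}=\sigma_0\sigma_i^{\pm1},\qquad V_t=\gamma_{U_t}V_{t-1},$$
with $V_0$ uniform and independent of everything else. Give each vertex $v$ an independent label $q_v\sim\nu$, and let $\varepsilon_t$ have density $q_{V_t}$. For fixed permutations and labels, $S_t=(a_t,V_t)$ is a stationary Markov chain and Assumption 4.2 holds.

Friedman (2008) proves that, for fixed $d\ge2$ and with probability tending to one, the matrix $\sum_{i=1}^d(\sigma_i+\sigma_i^{-1})$ has norm at most $2\sqrt{D-1}+1$ on mean-zero vectors. On this event, averaging over a nonzero move contracts mean-zero functions of the vertex by a factor of at most $3/\sqrt D\le\lambda^L$.

To bound $\rho(k)$, decompose a centered function of $(a,v)$ into a function of $a$ and a function with mean zero in $v$ for each $a$. For $k\ge m$, the first part has conditional mean zero given $S_0$. Given $a_0,\dots,a_k$, the second part is contracted in $L^2$ by $\lambda^{L\lfloor k/L\rfloor}$. Jensen's inequality gives $\rho(k)\le\lambda^{k-L}$ for $k\ge m$. Thus Assumption 4.1 holds with $A_0=\lambda^{-m}$.

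The label frequencies converge to $\nu$ in probability. The random model therefore meets all requirements of the theorem with probability $1-o(1)$. Since $\Delta_n\le1$, it suffices to bound $\mathbb E\Delta_n$ from below after averaging over the permutations and labels. From now on, expectations include this average.

**Step 3: the neighborhood of the true path.** Put $\ell=\lceil\log^2n\rceil$. View $W_t=\gamma_{U_t}\cdots\gamma_{U_1}$ as an element of the free group generated by $\sigma_0,\dots,\sigma_d$. Call the exponent sum of $\sigma_0$ in a word its *clock*. Every $\gamma_u$ has clock one, so $W_t$ has clock $t$.

Let $\mathcal N$ consist of the words $xW_t$, where $0\le t\le n+1$ and $x$ is a product of at most $\ell$ factors $\gamma_u^{\pm1}$. Let $\mathcal T$ be the event that distinct elements of $\mathcal N$ send $V_0$ to distinct vertices.

A nontrivial reduced word of length $r\le N/2$ fixes a given vertex with probability at most $2r^2/N$. Indeed, if we expose its trajectory one step at a time, then until a vertex repeats, each new value is uniform on at least $N-r$ possibilities. As $|\mathcal N|=e^{O(\log^2n)}$ and its words have length $O(n)$, a union bound gives $\mathbb P(\mathcal T)\to1$.

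Let $\mathcal G$ be generated by the permutations and the hidden trajectory, including its moves. On $\mathcal T$, the *true vertices* $V_0,\dots,V_{n+1}$ are distinct. Given $\mathcal G$, the pairs $(q_{V_t},\varepsilon_t)$ for $0\le t\le n+1$ are then i.i.d. and independent of all other labels, and $\varepsilon_t\sim\bar q$. This also proves the remark after the theorem.

Consider a $\mathcal G$-measurable sequence of vertices $(v_i)_{s<i\le t}$, with $0\le s<t\le n$. Suppose there is $j\ne0$ such that $v_i=V_{i+j}$ whenever $v_i$ is a true vertex. Then, on $\mathcal T$,
$$\mathbb E\Big[\prod_{i=s+1}^t\frac{q_{v_i}(\varepsilon_i)}{\bar q(\varepsilon_i)}\Bigm|\mathcal G\Big]=1.\tag{A.7}$$
If $j<0$, the pair $(q_{V_t},\varepsilon_t)$ enters the product only through $\varepsilon_t$ in the last factor. That factor integrates to one, and we proceed backwards. If $j>0$, begin with the first factor and proceed forwards.

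**Step 4: tracking the chain from the labels.** A *candidate* is a starting vertex $v_0$ with moves $u_1,\dots,u_n$, giving vertices $v_i=\gamma_{u_i}v_{i-1}$. Its score on $(s,t]$ is
$$\Xi(s,t)=\prod_{i=s+1}^t\mu(u_i)\frac{q_{v_i}(\varepsilon_i)}{\bar q(\varepsilon_i)}.$$
For a constant $H>0$, accept the candidate if
$$\Xi(s,t)\ge e^{\eta(t-s)}\ \text{ whenever }t-s\ge\ell,\qquad \Xi(s,n)\ge e^{\eta(n-s)-H}\ \text{ for all }s<n.$$
Let $\mathcal L$ be the set of vertices $\gamma_uv_n$, over accepted candidates and $u\in\mathcal U$. This list is a function of the model and $\varepsilon_{1:n}$.

The true path is accepted with high probability. On $\mathcal T$, its log-score increments can be coupled to a stationary $m$-dependent sequence $(\xi_i)$. By (A.6), $\mathbb E\xi_i=2\eta$. Also, $\xi_i$ is bounded above and $\mathbb Ee^{-\xi_i}<\infty$. Hölder's inequality over the $m+1$ residue classes gives, for some small $x,c>0$,
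$$\mathbb E\exp\Big(-x\sum_{i=1}^j(\xi_i-\eta)\Big)\le\big(\mathbb Ee^{-(m+1)x(\xi_1-\eta)}\big)^{j/(m+1)}\le e^{-cj}.$$
The rejection probability is therefore at most $o(1)+n^2e^{-c\ell}+e^{-xH}\sum_{j\ge1}e^{-cj}$. Fix $H$ so that this is at most $1/4+o(1)$.

Now work on $\mathcal T$, conditionally on $\mathcal G$, and divide the candidates into three classes.

(a) *Candidates with $v_i=V_{i+j}$ for some $i$ and some $j\ne0$.* Choose a time interval of length $\ell$ in $[0,n]$ containing $i$. On that interval the candidate is determined by $(i,j)$ and its $\ell$ moves. Its vertex at time $i'$ is represented by a word in $\mathcal N$ with clock $i'+j$. By the definition of $\mathcal T$, (A.7) applies. As $\mu$ sums to one, the expected sum of the scores over all choices of moves is one. Markov's inequality and a union bound over $(i,j)$ show that some candidate in this class is accepted with probability at most $(n+2)^2e^{-\eta\ell}=o(1)$.

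(b) *Candidates that avoid all true vertices.* By (A.7), their scores $\Xi(0,n)$ have expected sum at most $N$. One of them is accepted with probability at most $Ne^{-\eta n}=o(1)$.

(c) *All remaining candidates, including the true path.* Let $s$ be the last time at which $v_s=V_s$. After time $s$, the candidate avoids all true vertices and is determined by its moves. By (A.7), the expected number of such final segments passing the second test is at most $e^{H-\eta(n-s)}$.

Let $\mathcal L'$ be the list produced by class (c) alone, and set $\mathcal L'=\emptyset$ outside $\mathcal T$. We have shown that
$$\mathbb P(\mathcal L\ne\mathcal L')=o(1),\qquad\mathbb E|\mathcal L'|\le M:=\frac{(D+1)e^H}{1-e^{-\eta}}.$$
Put $\chi=\mathbf 1\{V_{n+1}\in\mathcal L'\}/|\mathcal L'|$, with $0/0=0$. With probability at least $1/2-o(1)$, the true path is accepted and $|\mathcal L'|\le4M$. Hence
$$\mathbb E\chi\ge\frac1{8M}-o(1).\tag{A.8}$$
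Candidates in class (c) never visit $V_{n+1}$, so $\mathcal L'$ does not depend on the label of that vertex.

**Step 5: the coverage gap.** For the given method, put
$$b=\bar q(\widehat C_n)-(1-\alpha),\qquad\psi_v=q_v(\widehat C_n)-\bar q(\widehat C_n).$$
Let $\mathcal H$ be generated by the model, $\varepsilon_{1:n}$ and the method's seed. Then $\Delta_n=|\mathbb E[b+\psi_{V_{n+1}}\mid\mathcal H]|$. For every $\mathcal H$-measurable $\Gamma$ with $|\Gamma|\le1$, it follows that
$$\mathbb E\Delta_n\ge\mathbb E\big[\Gamma(b+\psi_{V_{n+1}})\big].$$

On $\mathcal T$, condition on $\mathcal G$, $\varepsilon_{1:n}$, the seed and all labels except $q_{V_{n+1}}$. The remaining label has law $\nu$. Thus $\psi_{V_{n+1}}$ has conditional mean zero and conditional variance $\Sigma:=\operatorname{Var}_{q\sim\nu}q(\widehat C_n)$.

The choice $\Gamma=\operatorname{sign}b$ gives
$$\mathbb E\Delta_n\ge\mathbb E|b|-o(1).$$
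Next let $\Gamma$ be the average of $\psi_v$ over $v\in\mathcal L$, or zero if the list is empty. Replace $\mathcal L$ by $\mathcal L'$ at a cost of $o(1)$. Only the term $v=V_{n+1}$ is correlated with $\psi_{V_{n+1}}$, so
$$\mathbb E\Delta_n\ge\mathbb E[\chi\Sigma]-\mathbb E|b|-o(1).$$
Add twice the first bound to the second and use $\chi\le1$:
$$3\,\mathbb E\Delta_n\ge\mathbb E\big[\chi(\Sigma+|b|)\big]-o(1)\ge c_0\,\mathbb E\chi-o(1).$$
By (A.8), the theorem holds with $c_*=c_0/(25M)$. ∎

### A.5 Proof of Corollary 4.8

The first assertion follows from Theorems 4.4(i) and 4.6.

For the second, suppose $R<\iota\le\mathsf C$, and choose a finitely supported $\nu$ with $\mathsf I(\nu)>R$. For each $q$, the intervals with $q(C)=1-\alpha$ form a compact set of endpoints. These sets have empty intersection, so $\mathcal Q$ has a finite separated subfamily. Add a small mass on that subfamily to $\nu$, keeping $\mathsf I(\nu)>R$. If necessary, move $\nu$ towards a point mass on one of its atoms until $R<\mathsf I(\nu)<\iota$. This is possible by continuity, and it preserves the support.

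For small $\epsilon$, the processes in Theorem 4.7 then belong to $\mathcal M(A,\lambda,\iota)$ whenever $A\ge A_0$. Hence $\liminf_n\mathfrak M_n\ge c_*$. Inequality (2) holds on both sides of the threshold, and $w_n$ takes every sufficiently large integer value. Therefore $\liminf_w\Omega(w)\ge c_*$ as well. ∎
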